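# Algebraic Proofs of Path Disconnectedness: Arbitrary Semialgebraic Sets and Sharp Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Henrion, Miller and Safey El Din showed that path-disconnectedness of compact Archimedean sets is certified by a time-dependent sum-of-squares barrier function of some degree, once a long enough time horizon is supplied. We extend this theorem to all semialgebraic sets, which may be unbounded, non-closed or singular. One polynomial identity, found by linear algebra, certifies a reduction to a compact model. One semidefinite program with a prescribed horizon and degree is then feasible exactly when the original sets are path-disconnected. We also determine the degree that barrier functions need. For compact basic sets that stay disconnected when their normalized constraints are relaxed by $\varepsilon$, the worst-case degree at horizon $T$ is $(1+o(1))\log(T/\sqrt\varepsilon)/\sqrt{2\varepsilon}$. The upper bound uses neither time nor control variables. The lower bound allows arbitrary $C^1$ dependence on time.

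## 1 Introduction

Consider semialgebraic sets $X_0,X_1\subseteq X\subseteq\mathbb R^n$. We call $X_0$ and $X_1$ path-connected in $X$ if some continuous curve in $X$ starts in $X_0$ and ends in $X_1$, and path-disconnected otherwise. A curve is a witness for the first property. This paper concerns witnesses for the second that can be found by convex programming.

Roadmap algorithms decide the question exactly [2, 3], but a negative answer comes without an algebraic certificate. Sampling methods look for a separating surface inside the obstacles [4]. Henrion, Miller and Safey El Din [1] use barrier functions for the dynamics $\dot x=u$, computed by sum-of-squares (SOS) semidefinite programs (SDPs). Their theorem needs compact Archimedean sets and a horizon $T$ that they bound only in special cases. It gives no degree bound, and unbounded domains are left open in [1].

Korda et al. [5] bound the degree of a polynomial separating two given compact sets by a power of their inverse distance, with exponent at least $6n$. Convergence rates for optimal control appear in [6]. Optimal effective forms of Putinar's theorem were obtained recently [7, 8]. Their constants depend on the constraints and on the degree of the positive polynomial, and both vary in our problem.

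Wu et al. [9] give complete SDP characterizations of certain classes of barrier certificates on unbounded domains. For disconnectedness, however, a polynomial barrier may fail to exist (Section 5). Mostowski's theorem [10] separates disjoint closed semialgebraic sets by functions involving square roots, but its construction starts from descriptions of the two sides.

We improve the theorem of [1] in two ways.

- **All semialgebraic sets.** Theorem 5.3 gives a necessary and sufficient SDP certificate with no assumption on the sets, and with a prescribed horizon and degree.
- **Sharp degree.** For compact basic sets with margin $\varepsilon$ and constraints of degree at most $d$, Theorem 4.3 gives a certificate of degree
$$(1+\eta)\,\delta^{-1}\log(T/\delta)+C_\eta\, n(d+\delta^{-1}),\qquad \delta=\sqrt{2\varepsilon},$$
for every $\eta>0$. No constraint qualification or Łojasiewicz exponent is involved. The leading constant and the order of the term $n/\delta$ are optimal, even among barriers that have no SOS certificate (Corollary 6.3).

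The idea behind the degree bound is that the constraints prove, in low degree, that certain balls contain no feasible point. These balls form a wall between $X_0$ and $X_1$. We smooth a step function across the wall with a polynomial kernel, and the ball inequalities certify that the result is nearly constant on each side.

Several tools are borrowed. The kernel method for SOS representations follows Fang and Fawzi [11], and the radii of the balls come from a Moreau envelope. As in [1], the horizon rests on a theorem of D'Acunto and Kurdyka [12]. The compact model is a two-level form of the Gabrielov–Vorobjov construction [13]. Its parameters were quantified in [14] for systems with finite condition number; we certify them for every input.

Section 2 fixes notation, and Section 3 bounds the horizon. Section 4 proves the degree bound. Section 5 treats arbitrary semialgebraic sets. Section 6 gives the extremal examples, and Section 7 concludes. Appendix A constructs the kernels. Appendix B proves the main lower bound.

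## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $B$ is the closed unit ball of $\mathbb R^n$. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. We use standard facts on semialgebraic sets from [15]. In particular, they have finitely many connected components, and each is connected by semialgebraic paths.

A *piece* is a set $Y=\{x\in B: g(x)\ge0\ \forall g\in G_Y\}$ together with its finite list $G_Y$ of polynomial constraints. Its truncated quadratic module $\Sigma_k[Y]$ consists of the polynomials
$$\sigma_0+\sigma_B\,(1-|x|^2)+\sum_{g\in G_Y}\sigma_g\, g,$$
where the multipliers are SOS and each term has degree at most $k$. The piece $B$ has an empty list. The relaxation $Y^\varepsilon$ is $\{x\in B: g(x)\ge-\varepsilon\ \forall g\in G_Y\}$.

For a finite union of pieces, $\Sigma_k$ is the intersection of their modules, and the relaxation is the union of their relaxations. A set with one piece is *basic*.

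If an integrable function takes values in a finite-dimensional convex set, its mean lies in that set, whether or not the set is closed. Indeed, if the mean is not in the relative interior, the function lies almost everywhere in a proper supporting hyperplane, and induction on the dimension applies. We use this to integrate SOS certificates.

### 2.2 Barrier Functions

A *barrier* with horizon $T$ is a $C^1$ function $v(t,x)$ with
$$v(0,\cdot)\ge1\text{ on }X_0,\qquad v(T,\cdot)\le0\text{ on }X_1,\qquad \partial_tv+u\cdot\nabla_xv\ge0\text{ on }[0,T]\times X\times[-1,1]^n. \tag{1}$$
It has *degree at most $k$* if every $v(t,\cdot)$ is a polynomial of degree at most $k$. Taking $u=0$ gives
$$v(0,\cdot)\ge1\text{ on }X_0,\qquad v(0,\cdot)\le0\text{ on }X_1. \tag{2}$$

A barrier proves disconnectedness if $T$ bounds the geodesic diameter of every component of $X$. The main theorem of [1] says that, for disconnected Archimedean sets, the SOS tightening of (1) is feasible in some degree.

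## 3 Path Connectedness

### 3.1 Assumptions

The following assumptions hold in Sections 3 and 4. Section 5 removes them.

- **A1.** The sets $X,X_0,X_1$ are finite unions of pieces, with constraints of degree at most $d$, where $d\ge2$.
- **A2.** The list of each piece of $X_0$ or $X_1$ contains the list of some piece of $X$.
- **A3.** Every listed constraint satisfies $\|\nabla^2g\|\le1$ on $B$.

For compact sets given by weak inequalities, these are arranged by scaling and by adding redundant constraints.

The triple has *margin* $\varepsilon$ if $X_0^\varepsilon$ and $X_1^\varepsilon$ are path-disconnected in $X^\varepsilon$. By compactness, every disconnected triple has a positive margin.

### 3.2 A Universal Time Horizon

We use two facts about the real zero set of a polynomial of degree $D\ge2$ in $n+1$ variables.

- It has at most $D(2D-1)^n$ connected components (Milnor–Thom, see [15]).
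- A component contained in a ball of radius $\rho$ has geodesic diameter at most $2\rho\nu D(4D-5)^{n-1}$, where $\nu=2\sqrt\pi\,\Gamma(\frac{n+2}2)/\Gamma(\frac{n+1}2)$ [12]. Note that $\nu\le\sqrt{2\pi(n+1)}\le 4^n$.

**Proposition 3.1.** *Suppose that $X$ has $J$ pieces, each with $2+\sum_{g\in G_Y}\deg g\le D$. Any two points in one component of $X$ are joined in $X$ by a path of length at most*
$$T_*=J(6D)^{2n+1}.$$

*Proof.* Fix a nonempty piece $Y$. Let $g_1,\dots,g_m$ be its constraints together with $1-|x|^2$. For $0<\gamma\le1$ put
$$P=\prod_i(g_i+\gamma),\qquad O_\gamma=\{x: g_i(x)>-\gamma\ \forall i\}.$$
The set $W=O_\gamma\cap\{P\ge\gamma^m\}$ is compact, contains $Y$, and is open in $\{P\ge\gamma^m\}$.

Consider the hypersurface $P(x)-\gamma^m=Ly^2$ in $\mathbb R^{n+1}$. Its part above $W$ is a union of components, and it lies in the ball of radius 2 when $L$ is large. Each component of $Y$ lifts, with $y\ge0$, into one of these components. Hence any two of its points are joined in $O_\gamma$ by a path of length at most $(16D)^n$. Letting $\gamma\to0$, the Arzelà–Ascoli theorem gives such a path in $Y$.

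For small $\gamma$, distinct components of $Y$ lie in distinct components of $O_\gamma$, so they lift to distinct components of the hypersurface. Thus $Y$ has at most $D(2D)^n$ components.

Two points in one component of $X$ are linked by a chain of intersecting components of pieces, without repetition. The resulting path has length at most $JD(2D)^n(16D)^n\le T_*$. ∎

## 4 Path Disconnectedness

### 4.1 A Program without Time or Control Variables

We consider the SDP of finding $p\in\mathbb R[x]$ of degree at most $k$ with
$$p-1\in\Sigma_k[X_0],\qquad -p-1\in\Sigma_k[X_1],\qquad \frac1{nT}\pm\partial_ip\in\Sigma_k[X]\quad(i=1,\dots,n). \tag{3}$$

**Proposition 4.1.** *If $p$ solves (3), then $v=p(x)+t/T$ is a barrier. If also $T\ge T_*$, then $X_0$ and $X_1$ are path-disconnected in $X$.*

*Proof.* We have $\sum_i|\partial_ip|\le1/T$ on $X$, which gives (1). For $T\ge T_*$, Proposition 3.1 shows that $p$ varies by at most 1 on each component of $X$. But $p\ge1$ on $X_0$ and $p\le-1$ on $X_1$. ∎

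**Remark 1.** This $v$ solves the control-eliminated SOS program of [1] in degree $k$, with multipliers $\zeta_i^\pm=\frac12(\frac1{nT}\pm\partial_ip)$. Indeed, $\zeta_i^+-\zeta_i^-=\partial_iv$ and $\partial_tv=\sum_i(\zeta_i^++\zeta_i^-)$. Our bounds therefore apply to that hierarchy as well.

### 4.2 Certified Empty Balls

Fix $0<\eta\le1/4$ and put $M=(1+\eta)/2$. For a piece $Y$ and $y\in\mathbb R^n$, define
$$\phi_Y(x,y)=|x-y|^2+\frac1M\max_{g\in G_Y\cup\{0\}}\big(-g(x)\big),\qquad c_Y(y)=\min_{x\in B}\sqrt{\phi_Y(x,y)}.$$
By A3, $\phi_Y(\cdot,y)$ is convex on $B$. The function $c_Y$ is a minimum of 1-Lipschitz functions, so it is 1-Lipschitz.

**Lemma 4.2.** *For every $y\in\mathbb R^n$ we have $|x-y|^2-c_Y(y)^2\in\Sigma_{70nd/\eta}[Y]$.*

*Proof.* Let $x^*$ minimize $\phi_Y(\cdot,y)$ on $B$. The optimality conditions provide a convex combination $\bar g$ of the elements of $G_Y\cup\{0\}$ attaining the maximum at $x^*$, and a number $\alpha\ge0$, such that
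$$F(x)=M|x-y|^2-\bar g(x)-\alpha(1-|x|^2)$$
satisfies $\nabla F(x^*)=0$ and $F(x^*)=Mc_Y(y)^2$. With $\xi=x-x^*$, Taylor's formula gives
$$F(x)-F(x^*)=\alpha|\xi|^2+\tfrac12\,\xi^\top\big((1+\eta)I-N(x)\big)\xi,\qquad N(x)=2\int_0^1(1-t)\nabla^2\bar g(x^*+t\xi)\,dt.$$
By A3, $\|N\|\le1$ on $B$. Lemma A.2 puts $F-F(x^*)$ in $\Sigma_{70nd/\eta}[B]$. Add $\bar g+\alpha(1-|x|^2)$ and divide by $M$. ∎

### 4.3 The Degree Bound

**Theorem 4.3.** *Assume A1–A3, a margin $\varepsilon\in(0,1/2]$, and $T\ge1$. Suppose that one of the following holds:*

*(a) $X$ is basic, and $\delta=\sqrt{2\varepsilon}$;*

*(b) every listed constraint satisfies $|\nabla g|\le1$ on $B$, and $\delta=\varepsilon/2$.*

*Then, for every $\eta>0$, program (3) is feasible whenever*
$$k\ge(1+\eta)\,\delta^{-1}\log(T/\delta)+C_\eta\, n(d+\delta^{-1}).$$

*Proof.* It suffices to treat $\eta\le1/4$ with $(1-\eta)^{-4}$ in place of $1+\eta$. Set
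$$r_0=\delta/\sqrt{1+\eta},\qquad r=(1-\eta)r_0,\qquad r_1=(1-\eta)r.$$
Note that $Mr_0^2=\delta^2/2\le\varepsilon$.

**Step 1: a step function across the wall.** Let $c=\min_Yc_Y$, the minimum being over the pieces of $X$. Put
$$\mathcal C_y=\{x\in B:\phi_Y(x,y)<r_0^2\text{ for some piece }Y\text{ of }X\}.$$
This set is nonempty exactly when $c(y)<r_0$. It lies in $X^{\delta^2/2}$ and within distance $\delta$ of $y$.

The segment between any two points of $\mathcal C_y$ lies in $X^\varepsilon$. In case (a) this holds because $\mathcal C_y$ is convex. In case (b), each point of the segment is within $\delta$ of an endpoint, and $\delta^2/2+\delta\le\varepsilon$.

Let $A$ be the set of points reachable from $X_0^\varepsilon$ by paths in $X^\varepsilon$. It is disjoint from $X_1^\varepsilon$. A nonempty $\mathcal C_y$ is either contained in $A$ or disjoint from it; set $\chi(y)=1$ or $\chi(y)=-1$ accordingly. A point of $\mathcal C_y$ also belongs to $\mathcal C_{y'}$ for $y'$ near $y$. Hence $\chi$ is locally constant on $\{c<r_0\}$. Define
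$$f(y)=\chi(y)\min\Big\{1,\frac{r_0-c(y)}{r_0-r}\Big\}\quad\text{if }c(y)<r_0,\qquad f(y)=0\quad\text{otherwise}.$$
A segment joining points of opposite sign meets $\{c\ge r_0\}$. So $f$ is Lipschitz with constant $1/(\eta r_0)$.

The following holds for each piece $Y$.

- If $Y$ is a piece of $X$, then $f$ is locally constant on $\{c_Y<r\}$.
- If $Y$ is a piece of $X_0$, then $f=1$ on $\{c_Y<r\}$.
- If $Y$ is a piece of $X_1$, then $f=-1$ on $\{c_Y<r\}$.

For the last two claims, A2 gives $c\le c_Y$, and a minimizer of $\phi_Y(\cdot,y)$ lies in $\mathcal C_y\cap Y^\varepsilon$.

**Step 2: a kernel.** Let $S\subset\mathbb R^{n+1}$ be the sphere of radius $R=1+\eta$, with its uniform probability measure. Write its points as $z=(x,s)$ and $z'=(y,s')$, and let $\theta$ be the angle between them. Put
$$w=\sin^2(\theta/2)=\tfrac12\big(1-z\cdot z'/R^2\big),\qquad w_1=r_1^2/(4R^2).$$
Let $K$ be the kernel of Lemma A.1 for $\tau=\eta\sqrt{w_1}$. It has degree at most $C_\eta n/\delta$. For an odd integer $\ell$, let
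$$H(w)=\mathcal T_\ell\Big(\frac{1+w_1-2w}{1-w_1}\Big),$$
where $\mathcal T_\ell$ is the Chebyshev polynomial. Then $|H|\le1$ on $[w_1,1]$. For $0\le w\le w_1$,
$$H(w)=\cosh\Big(2\ell\operatorname{artanh}\sqrt{\tfrac{w_1-w}{1-w}}\Big)\ge\tfrac12e^{2\ell\sqrt{w_1-w}}.$$
By Markov's inequality, at least half the mass of $K$ lies in $\{\theta\le2\tau\}$, where $w\le\eta^2w_1$. Also $2\sqrt{w_1(1-\eta^2)}\ge(1-\eta)^4\delta$. The number $Z=\int KH\,dz'$, which does not depend on $z$, therefore satisfies
$$Z\ge\tfrac14e^{(1-\eta)^4\delta\ell}-1. \tag{4}$$

**Step 3: from the sphere to the quadratic module.** A polynomial function on $S$ has a unique form $q=q_0(x)+s\,q_1(x)$. Put
$$s_0=\sqrt{(R^2-1)/2},\qquad h(x)=s_0^2+1-|x|^2,\qquad \Psi(q)=q_0+s_0q_1.$$
The map $\Psi$ is $\mathbb R[x]$-linear and does not increase degrees. Since $s^2=s_0^2+h$ on $S$,
$$\Psi(q^2)=(q_0+s_0q_1)^2+h\,q_1^2. \tag{5}$$
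We claim that, with $k_0=\ell+C_\eta n(d+\delta^{-1})$, every piece $Y$ satisfies
$$\Psi\big(K(1\pm H)\big)\in\Sigma_{k_0}[Y]\qquad\text{for each fixed }z'=(y,s')\text{ with }c_Y(y)\ge r. \tag{6}$$

Let $b=|x-y|^2-r^2$, which lies in $\Sigma_{70nd/\eta}[Y]$ by Lemma 4.2. Put $\gamma=r^2-r_1^2$. The Taylor series of $\sqrt h$ in $|x|^2$ converges geometrically on $B$, and $|b|\le9$ there. So some polynomial $\varpi$ of degree at most $C_\eta\log(2/\delta)$ satisfies $|(h-\varpi^2)b|\le\gamma s_0^2/2$ on $B$. In the identity
$$h(b+\gamma)=\varpi^2b+\gamma(1-|x|^2)+\big[\gamma s_0^2+(h-\varpi^2)b\big],$$
the bracket lies in $\Sigma_{C_\eta n\log(2/\delta)}[B]$, by the scalar case of Lemma A.2 with parameter 1. Hence $h$, $b+\gamma$ and $h(b+\gamma)$ all lie in $\Sigma_{C_\eta n(d+1/\delta)}[Y]$.

The polynomials $1\pm H$ have odd degree and are nonnegative on $[w_1,1]$. By the Markov–Lukács theorem, each has the form
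$$(w-w_1)\sigma_1(w)+(1-w)\sigma_2(w),$$
with $\sigma_1,\sigma_2$ SOS of degree less than $\ell$. The function $w$ is affine in $z$, and on $S$ we have
$$4R^2(w-w_1)=b+\gamma+(s-s')^2,\qquad 4R^2(1-w)=|z+z'|^2.$$
Since $K$ is a square, $K(1\pm H)=\sigma+(b+\gamma)\sigma'$ on $S$, with $\sigma,\sigma'$ SOS in $z$ of degree at most $\ell+1+\deg K$. Applying (5) proves (6).

**Step 4: the certificate.** Define
$$P(z)=\int K\,H\,f(y)\,dz'.$$
This function is even in $s$. It is therefore a polynomial in $x$ of degree at most $\ell+\deg K\le k_0$. We have
$$P-(Z-2)=\int\big[(1+f)K+(1-f)K(1-H)\big]\,dz'.$$
For a piece $Y$ of $X_0$, the factor $1-f$ vanishes unless $c_Y(y)\ge r$. Applying $\Psi$ and using (5) and (6) gives $P-(Z-2)\in\Sigma_{k_0}[X_0]$. In the same way, $-P-(Z-2)\in\Sigma_{k_0}[X_1]$.

The rotation field $L_i=s\partial_{x_i}-x_i\partial_s$ commutes with integration against a kernel that depends only on $\theta$. Regarding $f$ as a Lipschitz function on $S$, we get
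$$s\,\partial_iP=\int KH\,L_if\,dz',\qquad |L_if|\le\Lambda:=R/(\eta r_0).$$
Consequently
$$\Lambda\pm s\,\partial_iP=\int\Big[(\Lambda-|L_if|)K+|L_if|\,K\big(1\pm\operatorname{sign}(L_if)H\big)\Big]dz'.$$
For a piece $Y$ of $X$, the derivative $L_if$ vanishes unless $c_Y(y)\ge r$. Applying $\Psi$ gives $\Lambda\pm s_0\partial_iP\in\Sigma_{k_0}[X]$.

Thus $p=s_0P/(nT\Lambda)$ solves (3) as soon as $Z-2\ge nT\Lambda/s_0$. Since $\Lambda/s_0\le C_\eta/\delta$, estimate (4) ensures this for an odd
$$\ell\le(1-\eta)^{-4}\delta^{-1}\log(C_\eta nT/\delta)+2.$$
The contribution of $\log(C_\eta n)$ is absorbed in $C_\eta n/\delta$. ∎

## 5 Compact Model

We now drop A1–A3. Each of the sets $X_0,X_1\subseteq X$ is an arbitrary finite union of sets of the form
$$\{x\in\mathbb R^n: g(x)\ge0\ \forall g\in G,\ \ g'(x)>0\ \forall g'\in G'\}. \tag{7}$$

Polynomial barriers on $X$ itself cannot suffice here. There are disjoint closed semialgebraic sets $X_0,X_1\subset\mathbb R^2$ that no polynomial separates [10, 16]. For $X=X_0\cup X_1$, property (2) rules out every degree and every horizon.

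### 5.1 Construction

For $Y\in\{X,X_0,X_1\}$, let $Y[\alpha,\beta,\gamma]$ be obtained by replacing each set (7) with
$$\{x: g+\beta+\gamma\ge0\ \forall g\in G,\ \ g'-\alpha+\gamma\ge0\ \forall g'\in G',\ \ 1-\alpha|x|^2+\gamma\ge0\}.$$
For $\alpha>0$ this set is compact, and $Y[\alpha,0,0]\subseteq Y$. The *model* at $\lambda\in(0,1)^4$ is the triple
$$\hat X(\lambda)=X[\lambda_1,\lambda_2,\lambda_4]\cup X[\lambda_3,0,\lambda_4],\qquad \hat X_j(\lambda)=\hat X(\lambda)\cap X_j[\lambda_1,0,\lambda_4]\quad(j=0,1).$$
Let $f_1,\dots,f_m\in\mathbb R[\lambda,x]$ be all the constraints occurring in it. Each satisfies $\partial f_i/\partial\lambda_4=1$.

### 5.2 Certifying the Parameters

**Lemma 5.1.** *There are a nonzero $\Delta\in\mathbb R[\lambda]$ and polynomials $u_i,w_j\in\mathbb R[\lambda,x,\mu_1,\dots,\mu_m]$ with*
$$\Delta(\lambda)=u_0\Big(1-\sum_i\mu_i\Big)+\sum_{i=1}^mu_i\,\mu_if_i+\sum_{j=1}^nw_j\sum_i\mu_i\,\partial_{x_j}f_i. \tag{8}$$

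*Proof.* The derivation $\partial/\partial\lambda_4$ extends to a derivation $\partial$ of the algebraic closure of $\mathbb R(\lambda)$. Suppose that the polynomials multiplying the $u_i$ and $w_j$ have a common zero $(x,\mu)$ over this field.

If $\mu_i\ne0$, then $f_i(\lambda,x)=0$, and differentiation gives $1+\nabla_xf_i\cdot\partial x=0$. Multiplying by $\mu_i$ and summing yields $1=0$. So there is no common zero. Apply Hilbert's Nullstellensatz over $\mathbb R(\lambda)$ and clear denominators. ∎

In each degree, (8) is a linear system for the coefficients of $\Delta,u_i,w_j$. Fix any solution with $\Delta=\sum_\alpha\Delta_\alpha\lambda^\alpha\ne0$. Let $\alpha^*$ be the least exponent occurring in $\Delta$, in the lexicographic order that compares the last coordinate first. Put
$$N=1+\deg\Delta,\qquad\vartheta=\frac{|\Delta_{\alpha^*}|}{2\sum_\alpha|\Delta_\alpha|},$$
$$\Omega=\{\lambda:0<\lambda_1\le\vartheta,\ \ 0<\lambda_{j+1}\le\lambda_j^N\text{ for }j=1,2,3\}.$$

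**Proposition 5.2.** *For every $\lambda\in\Omega$, the sets $X_0,X_1$ are path-connected in $X$ if and only if $\hat X_0(\lambda),\hat X_1(\lambda)$ are path-connected in $\hat X(\lambda)$.*

*Proof.* **Step 1: $\Delta$ has no zero in $\Omega$.** Let $\alpha\neq\alpha^*$ occur in $\Delta$, and let $j$ be the last index at which they differ. Then $\alpha_j>\alpha_j^*$. If $j=1$, we have $\lambda^{\alpha-\alpha^*}\le\lambda_1\le\vartheta$. If $j>1$, we have
$$\lambda^{\alpha-\alpha^*}\le\lambda_j\lambda_{j-1}^{-(N-1)}\le\lambda_{j-1}\le\vartheta.$$
Hence $|\lambda^{-\alpha^*}\Delta(\lambda)-\Delta_{\alpha^*}|\le|\Delta_{\alpha^*}|/2$.

**Step 2: the model gives the same answer throughout $\Omega$.** Fix $\lambda\in\Omega$. Choose $\rho$ so that $\rho B$ contains the models at all nearby parameters.

By (8) and Step 1, at no point $x$ does the convex hull of $\{\nabla_xf_i(\lambda,x): f_i(\lambda,x)=0\}$ contain the origin. Separation and a partition of unity give a smooth, compactly supported vector field $V$ with $V\cdot\nabla_xf_i>1$ at the zeros of $f_i(\lambda,\cdot)$ in $(\rho+1)B$, for every $i$.

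By compactness, there is $\gamma>0$ such that $V\cdot\nabla_xf_i\ge1$ wherever $|f_i(\lambda,\cdot)|\le\gamma$ in that ball. We may also require $2\gamma\sup|V|\le1$. The time-$2\gamma$ flow $\Phi$ of $V$ then satisfies, for $x\in\rho B$ and every $i$,
$$f_i(\lambda,x)\ge-\gamma\ \Longrightarrow\ f_i(\lambda,\Phi(x))\ge\gamma.$$
So for any $\lambda',\lambda''$ close enough to $\lambda$, the map $\Phi$ sends the three sets of the model at $\lambda'$ into the corresponding sets at $\lambda''$. Path-connectedness of the model is therefore locally constant on $\Omega$. The set $\Omega$ is connected, being convex in logarithmic coordinates.

It remains to find, in each of the two cases, one $\lambda\in\Omega$ at which the model gives the right answer.

**Step 3: the connected case.** Take a semialgebraic path in $X$ from $X_0$ to $X_1$. Cut it at finitely many points, including its ends, so that each open arc stays in one of the sets (7) describing $X$.

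Choose $\lambda_1\le\vartheta$ small, and put $\lambda_2=\lambda_1^N$. Then $X[\lambda_1,\lambda_2,0]$ is a neighborhood of every cut point, and the two ends lie in $X_0[\lambda_1,0,0]$ and $X_1[\lambda_1,0,0]$. The rest of the path is covered by finitely many compact arcs, each inside one set (7). These arcs lie in $X[\lambda_3,0,0]$ for small $\lambda_3\le\lambda_2^N$. For any $\lambda_4\in(0,\lambda_3^N]$, the same path connects the model.

**Step 4: the disconnected case.** Let $A$ be the union of the components of $X$ that meet $X_0$. Both $A$ and $X\setminus A$ are closed in $X$. They therefore have disjoint open neighborhoods $O_0\supseteq A\supseteq X_0$ and $O_1\supseteq X\setminus A\supseteq X_1$ in $\mathbb R^n$.

Put $\lambda_1=\vartheta$. As $\lambda_2\downarrow0$, the compact sets $X[\lambda_1,\lambda_2,0]$ decrease to a subset of $X$. So they lie in $O_0\cup O_1$ for some $\lambda_2\in(0,\lambda_1^N]$. Put $\lambda_3=\lambda_2^N$, and recall that $X[\lambda_3,0,0]\subseteq X$.

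The same compactness argument gives $\lambda_4\in(0,\lambda_3^N]$ with $\hat X(\lambda)\subseteq O_0\cup O_1$ and $\hat X_j(\lambda)\subseteq O_j$. This model is disconnected. ∎

### 5.3 SDP-based Certification

Take the model at
$$\lambda^*=\big(\vartheta,\ \vartheta^N,\ \vartheta^{N^2},\ \vartheta^{N^3}/2\big).$$
Rescale $x$ so that the ball of radius $\sqrt{2/\lambda_3^*}$ becomes $B$. Divide all constraints by a common $L\ge1$ so that their gradients and Hessians have norm at most 1 on $B$. A suitable $L$ can be read from the coefficients.

This *normalized model* satisfies A1–A3. Let $d\ge2$ bound its degrees, let $T_*$ be its horizon from Proposition 3.1, and put $\varepsilon_*=\lambda_4^*/L$.

**Theorem 5.3.** *There is an absolute constant $C$ such that the following are equivalent for arbitrary semialgebraic sets $X_0,X_1\subseteq X\subseteq\mathbb R^n$.*

1. *$X_0$ and $X_1$ are path-disconnected in $X$.*
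2. *Program (3) for the normalized model, with $T=T_*$, is feasible for some $k$.*
3. *That program is feasible for $k=\big\lceil C\big(nd+\varepsilon_*^{-1}(n+\log(T_*/\varepsilon_*))\big)\big\rceil$.*

*Proof.* Statement 3 implies statement 2. Statement 2 implies statement 1 by Propositions 4.1 and 5.2.

Assume statement 1. Relaxing the normalized model by $\varepsilon_*$ gives, up to scaling, the model at $(\lambda_1^*,\lambda_2^*,\lambda_3^*,2\lambda_4^*)\in\Omega$. That model is disconnected by Proposition 5.2. So the normalized model has margin $\varepsilon_*$, and Theorem 4.3(b) gives statement 3. ∎

The full certificate consists of identity (8) and the SOS identities in (3). Checking it requires no knowledge of the components of $X$.

## 6 Extremal Examples

### 6.1 A Thin Slab

**Proposition 6.1.** *Let $X=[-1,-\delta]\cup[\delta,1]$, $X_0=\{1\}$, $X_1=\{-1\}$ and $T\ge30$. If a barrier of degree at most $k$ exists, then*
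$$k\ge(1-o(1))\,\delta^{-1}\log(T/\delta)$$
*as $\delta\to0$, uniformly in $T$.*

*Proof.* See Appendix B. ∎

In $\mathbb R^n$, let $X$ be the piece with the constraint $(x_1^2-\delta^2)/2$. Add $x_1-1$ to describe $X_0$, and $-x_1-1$ to describe $X_1$. This triple satisfies A1–A3 and has every margin $\varepsilon<\delta^2/2$. Restricting a barrier to the first axis shows that the same bound holds for it.

**Remark 2.** Consider the subset of $[-1,1]^n$ given by $2x_2=1$, $x_{i+1}=x_i^2$ for $2\le i<n$, and $x_1^2\ge x_n$. It is a copy of the set in Proposition 6.1 with $\delta=2^{-2^{n-3}}$. Thus quadratic constraints with bounded integer coefficients can force the hierarchy of [1] to a degree doubly exponential in $n$.

### 6.2 Many Small Components

**Proposition 6.2.** *For every $n$ and $\varepsilon\le10^{-3}$, there is a basic triple satisfying A1–A3, with quadratic constraints and margin $\varepsilon$, that has no barrier of degree at most $n/(20\sqrt\varepsilon)$ for any horizon.*

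*Proof.* Let $\mathcal Z$ be a maximal $4\sqrt\varepsilon$-separated subset of $B$, and put $k=\lfloor n/(20\sqrt\varepsilon)\rfloor$. Comparing volumes gives
$$|\mathcal Z|\ge(4\sqrt\varepsilon)^{-n}>\big(e(1+k/n)\big)^n\ge\binom{n+k}n.$$
So there is a nontrivial relation $\sum_{z\in\mathcal Z}a_zq(z)=0$ valid for all $q$ of degree at most $k$. Put $\mathcal Z_0=\{z:a_z>0\}$ and $\mathcal Z_1=\mathcal Z\setminus\mathcal Z_0$. Taking $q=1$ shows that both are nonempty.

The open balls of radius $2\sqrt\varepsilon$ about the points of $\mathcal Z$ are disjoint. Let $W$ be a finite $\sqrt\varepsilon$-net in their complement in $B$. Give $X$ the constraints $|x-y|^2/2-2\varepsilon$ for $y\in W$. For $X_j$, add $|x-z|^2/2-3\varepsilon$ for $z\in\mathcal Z_{1-j}$.

Then $\mathcal Z_j\subseteq X_j$. The set $X^\varepsilon$ lies in the union of the balls, and $X_j^\varepsilon$ lies in those centered in $\mathcal Z_j$. Hence the triple has margin $\varepsilon$. By (2), a barrier of degree at most $k$ would give $\sum_za_zv(0,z)>0$, a contradiction. ∎

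### 6.3 The Worst-Case Degree

Fix $n,d,\varepsilon,T$, and consider all basic triples satisfying A1–A3 with margin $\varepsilon$. Let $k_{\rm sos}$ be the least degree at which (3) is feasible for all of them. Let $k_{\rm bar}$ be the least degree at which all of them have a barrier.

**Corollary 6.3.** *For fixed $n\ge1$ and $d\ge2$, both $k_{\rm bar}$ and $k_{\rm sos}$ equal*
$$(1+o(1))\,\frac{\log(T/\sqrt\varepsilon)}{\sqrt{2\varepsilon}}$$
*as $\varepsilon\to0$, uniformly in $T\ge30$. Moreover, both are*
$$\Theta\big(\varepsilon^{-1/2}(n+\log(T/\varepsilon))\big),$$
*with absolute constants, for all $n\ge1$, $T\ge30$, $2\le d\le\varepsilon^{-1/2}$, and $\varepsilon$ below an absolute constant.*

*Proof.* Proposition 4.1 gives $k_{\rm bar}\le k_{\rm sos}$, and Theorem 4.3(a) gives the upper bounds. For the lower bounds, use the slab with $\delta=(1+\varepsilon)\sqrt{2\varepsilon}$ together with Proposition 6.2. ∎

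By Remark 1, the same estimates hold for the control-eliminated hierarchy of [1].

## 7 Conclusion

Every path-disconnected semialgebraic triple has a certificate that is found by linear algebra followed by one SDP. For compact basic sets, the worst-case degree is known with its leading constant. To first order, no dependence on time does better than the term $t/T$.

These results do not yield a faster decision procedure than roadmap algorithms. Remark 2 shows that polynomial barriers can require very high degree, and the parameters read from (8) may be conservative. Convex searches over rational barriers, to which our lower bounds do not apply, are a natural next step.

## Appendix A: Polynomial Kernels

Let $\theta$ be the angle between points $z,z'$ of a sphere centered at the origin of $\mathbb R^{n+1}$. Integrals use the uniform probability measure. The first lemma constructs a kernel of Jackson type.

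**Lemma A.1.** *For $0<\tau\le1$ there is a square $K$ of a polynomial in $\cos\theta$ with*
$$\deg K\le34n/\tau,\qquad\int K\,dz'=1,\qquad\int\theta K\,dz'\le\tau.$$

*Proof.* Let $m$ be the least odd integer with $m\ge16/\tau$. The function $F=\sin(m\theta/2)/(m\sin(\theta/2))$ is a polynomial of degree $(m-1)/2$ in $\cos\theta$. Take $K$ proportional to $F^{4n}$.

Write $\theta=\pi u/m$. Then $|F|\le1/u$ everywhere, and $F\ge2/\pi$ for $u\le1$. The angle has density proportional to $\sin^{n-1}\theta$. We have $\sin\theta\le\theta$ everywhere, and $\sin\theta\ge2\theta/\pi$ for $u\le1$. Therefore
$$\int uK\,dz'\le4+\frac{\int_4^\infty u^{-3n}\,du}{(2/\pi)^{5n}\int_0^1u^{n-1}\,du}\le4+\Big(\frac{(\pi/2)^5}{16}\Big)^n\le5.$$
Thus $\int\theta K\,dz'\le5\pi/m\le\tau$. ∎

**Lemma A.2.** *Let $0<\eta\le1$ and $d\ge1$. Let $N(x)$ be a symmetric matrix polynomial of degree at most $d$, with $\|N\|\le1$ on $B$. For every vector $\xi(x)$ of affine polynomials,*
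$$\xi^\top\big((1+\eta)I-N\big)\xi\in\Sigma_{70nd/\eta}[B].$$

*Proof.* Work on the unit sphere, with $z=(x,s)$. Let $\mathcal K$ be integration against the kernel of Lemma A.1 for $\tau=\eta/(2d)$. By the Funk–Hecke formula, $\mathcal K$ preserves the space of symmetric matrix polynomials of degree at most $d$ on the sphere. Give this space the norm $\|Q\|_\infty=\sup_z\|Q(z)\|$.

Bernstein's inequality on great circles gives $\|Q(z)-Q(z')\|\le d\,\theta\,\|Q\|_\infty$. Hence $\|\mathcal K-\mathrm{id}\|\le\eta/2$. The Neumann series yields $\tilde N=\mathcal K^{-1}N$ with $\|\tilde N\|_\infty\le1+\eta$. On the sphere,
$$\xi^\top\big((1+\eta)I-N\big)\xi=\int K(z\cdot z')\ \xi^\top\big((1+\eta)I-\tilde N(z')\big)\xi\ dz'.$$
The right side is SOS in $z$, of degree at most $68nd/\eta+2$. Averaging over $s\mapsto-s$ turns each square $(q_0(x)+sq_1(x))^2$ into $q_0^2+(1-|x|^2)q_1^2$. ∎

## Appendix B: Barriers on Two Intervals

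Let $0<\delta\le1/100$ and $E=[-1,-\delta]\cup[\delta,1]$. We use the Bernstein–Walsh inequality and the two-constants theorem [17]. The Green function of $\mathbb C\setminus E$ with pole at infinity is
$$G(z)=\tfrac12\log\big|\zeta+\sqrt{\zeta^2-1}\big|,\qquad\zeta=\frac{1+\delta^2-2z^2}{1-\delta^2}.$$
It satisfies $G\le C\delta$ for $|z|\le4\delta$, and $G\le\operatorname{artanh}\delta$ on $[-\delta,\delta]$.

**Lemma B.1.** *Let $\kappa>0$. If $\deg q\le k$ and $|q(x)|\le e^{\kappa|x|}$ on $E$, then*
$$\log|q(z)|\le kG(z)+C(\kappa\sqrt\delta+1)\qquad\text{for }|z|\le4\delta.$$

*Proof.* Put $N=\lceil\kappa/\sqrt\delta\rceil$. On $E$ we have $|q(x)|(1-x^2)^N\le e^{\kappa^2/(4N)}$. The Bernstein–Walsh inequality for this product gives
$$\log|q(z)|\le\kappa^2/(4N)+(k+2N)G(z)+CN\delta^2.$$
Substitute the value of $N$ and use $G\le C\delta$. ∎

*Proof of Proposition 6.1.* Since $\partial_tv\ge|\partial_xv|$ on $E$, we have $v(t,x)\le v(t',x')$ whenever $x,x'$ lie in the same interval and $t'-t\ge|x'-x|$.

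Replace $v$ by $v-\frac12$. For $1\le t\le T-1$, it is positive on the right interval and negative on the left one. Put
$$a(t)=v(t,\delta),\qquad b(t)=-v(t,-\delta),\qquad\varphi=\log(a/b),\qquad L=k\delta+1.$$
Both $\log a$ and $-\log b$ are nondecreasing. For $2\le t\le T-2$ and $\delta\le x\le1$,
$$0<v(t,x)\le a(t+x),\qquad0<-v(t,-x)\le b(t-x). \tag{9}$$
We bound the total increase of $\varphi$ in two rounds, and then use a time at which $v$ changes slowly.

**Step 1: a first bound.** Chebyshev's extremal inequality gives, for $\deg q\le k$,
$$|q(-\delta)|\le\mathcal T_k\Big(1+\frac{4\delta}{1-\delta}\Big)\max_{[\delta,1]}|q|\le e^{3k\sqrt\delta}\max_{[\delta,1]}|q|.$$
This inequality and its mirror image, combined with (9), give
$$b(2)\le e^{3k\sqrt\delta}a(3),\qquad a(T-2)\le e^{3k\sqrt\delta}b(T-3).$$
Hence $|\varphi|\le3k\sqrt\delta$ on $[3,T-3]$. In particular, $\varphi$ increases by at most $6L/\sqrt\delta$ on $[0.1T,0.9T]$.

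**Step 2: good times.** Suppose that $\varphi$ increases by at most $V\ge1$ on an interval $I\subseteq[0.1T,0.9T]$. Put $\kappa=50V/T$. Call $t^*\in I$ *good* if it is at distance at least $T/10$ from the ends of $I$ and
$$|\varphi(t)-\varphi(t^*)|\le\kappa|t-t^*|\qquad\text{for all }t\in I. \tag{10}$$
By the rising sun lemma, (10) fails on a set of measure at most $2V/\kappa=T/25$. So every subinterval of length $T/20$ at the required distance from the ends contains a good time.

By monotonicity, (10) also holds for $\log a$ and $\log b$ separately. At a good time, (9) therefore gives
$$|v(t^*,x)|\le a(t^*)e^{\kappa x},\qquad|v(t^*,-x)|\le b(t^*)e^{\kappa x}\qquad(\delta\le x\le1). \tag{11}$$

**Step 3: a second bound.** Apply Step 2 with $I=[0.1T,0.9T]$ and $V=6L/\sqrt\delta$. Then $\kappa\sqrt\delta\le10L$. At a good time, write $a=a(t^*)$ and $b=b(t^*)$. Suppose $a\ge b$; the other case is symmetric.

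By (11) and Lemma B.1, $|v(t^*,z)|\le ae^{CL}$ for $|z|\le4\delta$. By (11), $|v(t^*,\cdot)|\le be^{CL}$ on $[-2\delta,-\delta]$. Apply the two-constants theorem at the point $\delta$, in the disc $|z|<4\delta$ slit along this segment. By scaling, the harmonic measure $\omega>0$ of the slit is an absolute constant. We obtain
$$a\le a^{1-\omega}b^\omega e^{CL}.$$
Thus $|\varphi(t^*)|\le CL$ at every good time.

There are good times in $[0.2T,0.25T]$ and in $[0.75T,0.8T]$. Hence $\varphi$ increases by at most $CL$ on $[0.25T,0.75T]$.

**Step 4: crossing the gap.** Apply Step 2 with $I=[0.25T,0.75T]$ and $V=CL$, so that now $\kappa\le CL/T$. Take a good time $t^*$, and put
$$m=a(t^*)+b(t^*),\qquad P(x)=\kappa\int_{t^*}^{t^*+1/\kappa}v(t,x)\,dt.$$
Then $P$ is a polynomial of degree at most $k$. All times used below lie in $I$, because $1+1/\kappa\le T/10$.

By (10), $P(\delta)-P(-\delta)\ge m/e$. By (9) and (10), for $x\in E$,
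$$|P'(x)|\le\kappa\big(v(t^*+1/\kappa,x)-v(t^*,x)\big)\le\kappa\, m\,e^{1+\kappa|x|}.$$
Apply Lemma B.1 to $P'/(e\kappa m)$ and integrate over $[-\delta,\delta]$. This gives
$$1\le C\delta\kappa\exp\big(k\operatorname{artanh}\delta+C\kappa\sqrt\delta\big).$$
Since $\kappa\le CL/T$, it follows that
$$\log(T/\delta)\le(1+C\sqrt\delta)L+\log L+C.$$
Recalling that $L=k\delta+1$ proves the proposition. ∎
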